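\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\crefname{fact}{Fact}{Facts}

\title{A Short Proof of the Tight Bound for\\ Hutchinson's Diagonal Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bv{A}\in\R^{n\times n}$, and let $\bar{\bv{A}}$ be its off-diagonal part. We give a half-page, self-contained proof that Hutchinson's diagonal estimate $\tilde{\bv{d}}$, formed from $m$ matrix-vector products, satisfies
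\begin{align*}
\|\tilde{\bv{d}}-\diag(\bv{A})\|_2\leq \sqrt{\frac{2\log(2/\delta)}{m}}\,\|\bar{\bv{A}}\|_F
\end{align*}
with probability at least $1-\delta$. This is the main theorem of Dharangutte and Musco \cite{DM23}, with their unspecified constant replaced by the optimal value $\sqrt{2}$. The proof adds one use of convexity to the textbook proof of Hoeffding's inequality. The same step also shortens and strengthens their analysis for sub-Gaussian random vectors.
\end{abstract}

\section{Introduction}

We revisit the error analysis of the standard randomized method for estimating the diagonal of a matrix $\bv{A}\in\R^{n\times n}$ from matrix-vector products \cite{Hut90,BKS07}.

\begin{definition}[Hutchinson's Diagonal Estimator]
\label{def:est}
Draw $\bv{g}^1,\ldots,\bv{g}^m$ independently and uniformly from $\{-1,+1\}^n$. With $\odot$ denoting the entrywise product, the estimator is
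\begin{align*}
\bv{r}^m(\bv{A})=\frac{1}{m}\sum_{z=1}^m \bv{g}^z\odot\bv{A}\bv{g}^z .
\end{align*}
\end{definition}

The error in any one entry is well understood. Baston and Nakatsukasa \cite{BN22} show that $2\log(2/\delta)/\epsilon^2$ samples suffice to estimate $A_{ii}$, with probability $1-\delta$, to within $\epsilon$ times the norm of the $i^\text{th}$ row of $\bar{\bv{A}}$. Here $\bar{\bv{A}}$ is obtained from $\bv{A}$ by zeroing the diagonal. A union bound then gives Euclidean error $\epsilon\|\bar{\bv{A}}\|_F$ from $2\log(2n/\delta)/\epsilon^2$ samples. Dharangutte and Musco \cite{DM23} proved that $O(\log(2/\delta)/\epsilon^2)$ samples are enough, whatever the dimension. We reprove their theorem in the following sharp form, which says that the single-entry sample count already suffices for the whole diagonal.

\begin{theorem}[Main Theorem]
\label{thm:main}
For every $\bv{A}\in\R^{n\times n}$, $m\geq 1$, and $\delta\in(0,1]$, with probability at least $1-\delta$:
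\begin{align*}
\|\bv{r}^m(\bv{A})-\diag(\bv{A})\|_2\leq \sqrt{\frac{2\log(2/\delta)}{m}}\,\|\bar{\bv{A}}\|_F .
\end{align*}
\end{theorem}

The proof in \cite{DM23} is the only earlier one that we know of; the recent treatment in \cite[Section 16.1]{Epp25} refers to \cite{BN22,DM23} for the analysis. That proof views the error as a sum of $m$ independent random vectors. It symmetrizes the sum, compares its moments term by term with those of a scalar sum, bounds each summand using an estimate from the proof of the Hanson--Wright inequality, and finishes with facts about sub-Gaussian and sub-exponential variables. We need none of these steps. We keep the entrywise view of \cite{BN22} and replace the union bound by convexity of the function $y\mapsto\cosh\sqrt{y}$.

The ingredients are classical. The entrywise estimate is Hoeffding's calculation \cite{Hoe63}, which appears for this estimator as Lemma 2 of \cite{BN22}. The closest precedent for the convexity step is due to Roosta-Khorasani and Ascher \cite{RA15}, who used convexity of the exponential to remove a union bound from the analysis of \emph{trace} estimation in \cite{AT11}. Minkowski's inequality and the triangle inequality for the sub-exponential norm are familiar forms of the same idea. Either could be used here to get the bound with some constant, at the price of converting among moments, Orlicz norms, and tails. Applying $\cosh$ to a norm, as Pinelis does for vector-valued martingales \cite{Pin94}, avoids all such conversions and loses nothing in the constant. Our contribution is to observe that these ingredients suffice.

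The constant $\sqrt{2}$ cannot be lowered, as the example used in \cite{DM23} shows. For $\bv{A}=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, the norm of the error is $|S|/m$, where $S$ is a sum of $m$ independent random signs. If \cref{thm:main} held with $c$ in place of $\sqrt{2}$, we would have $\Pr[|S|>t\sqrt{m}]\leq 2e^{-t^2/c^2}$ for all $t>0$ and all $m$. By the central limit theorem, the same bound would hold for $\Pr[|Z|>t]$, where $Z$ is a standard Gaussian. Since $\Pr[|Z|>t]=e^{-(1+o(1))t^2/2}$ as $t\to\infty$, this forces $c\geq\sqrt{2}$.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\diag(\bv{A})$ for the vector $(A_{11},\ldots,A_{nn})$. Logarithms are natural. A Rademacher random variable is uniform on $\{-1,+1\}$.

\medskip
\noindent\textbf{The Hyperbolic Cosine.} Recall that $\cosh x=(e^x+e^{-x})/2=\sum_{k\geq 0}x^{2k}/(2k)!$. From the first expression, and from the second together with $(2k)!\geq 2^k k!$, we get
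\begin{align}
\label{eq:cosh}
\tfrac{1}{2}e^{x}\leq\cosh x\leq e^{x^2/2}\qquad\text{for all }x\in\R.
\end{align}

\section{Proof of Main Theorem}
\label{sec:main}

We bound the hyperbolic cosine of the error's norm by an average over its entries, bound the expectation of each term, and apply Markov's inequality.

\subsection{Scalar Comparison}

\begin{lemma}
\label{lem:convex}
Let $\sigma_1,\ldots,\sigma_n>0$ and $\sigma=(\sum_i\sigma_i^2)^{1/2}$. For every $\bv{x}\in\R^n$ and $t>0$,
\begin{align*}
\cosh\left(\frac{t\|\bv{x}\|_2}{\sigma}\right)\leq\sum_{i=1}^n\frac{\sigma_i^2}{\sigma^2}\cosh\left(\frac{t x_i}{\sigma_i}\right).
\end{align*}
\end{lemma}
\begin{proof}
The function $y\mapsto\cosh(t\sqrt{y})=\sum_{k\geq0}t^{2k}y^k/(2k)!$ is convex on $[0,\infty)$, because each term is. Apply it to the convex combination $\|\bv{x}\|_2^2/\sigma^2=\sum_i(\sigma_i^2/\sigma^2)(x_i/\sigma_i)^2$.
\end{proof}

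\subsection{Completing the Proof}

\begin{proof}[Proof of \cref{thm:main}]
Let $\bv{x}=\bv{r}^m(\bv{A})-\diag(\bv{A})$. Since $(g_i^z)^2=1$,
\begin{align*}
x_i=\frac{1}{m}\sum_{z=1}^m\sum_{j\neq i}A_{ij}\,g_i^zg_j^z .
\end{align*}
Set $\sigma_i^2=\frac{1}{m}\sum_{j\neq i}A_{ij}^2$, so that $\sigma^2=\sum_i\sigma_i^2=\|\bar{\bv{A}}\|_F^2/m$. If $\sigma_i=0$ then $x_i=0$, so we discard such entries. If none remain, there is nothing to prove.

Fix $i$ and $t>0$. The products $g_i^zg_j^z$, over all $z$ and all $j\neq i$, are independent Rademacher variables, as one sees by conditioning on $g_i^1,\ldots,g_i^m$. So by \eqref{eq:cosh},
\begin{align*}
\E\left[e^{\pm t x_i/\sigma_i}\right]=\prod_{z=1}^m\prod_{j\neq i}\cosh\left(\frac{tA_{ij}}{m\sigma_i}\right)\leq\exp\left(m\sum_{j\neq i}\frac{t^2A_{ij}^2}{2m^2\sigma_i^2}\right)=e^{t^2/2}.
\end{align*}
Hence $\E[\cosh(tx_i/\sigma_i)]\leq e^{t^2/2}$ for each $i$. Taking expectations in \cref{lem:convex}, whose weights sum to one, gives $\E[\cosh(t\|\bv{x}\|_2/\sigma)]\leq e^{t^2/2}$. By Markov's inequality and \eqref{eq:cosh},
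\begin{align*}
\Pr\left[\|\bv{x}\|_2>t\sigma\right]\leq\frac{\E[\cosh(t\|\bv{x}\|_2/\sigma)]}{\cosh(t^2)}\leq 2e^{-t^2/2}.
\end{align*}
Choose $t=\sqrt{2\log(2/\delta)}$.
\end{proof}

\section{General Stochastic Diagonal Estimators}
\label{sec:general}

\Cref{lem:convex} is deterministic, so it applies equally well when the random signs are replaced by another distribution. Nothing in this section is needed for \cref{thm:main}.

\begin{definition}[Generalized Diagonal Estimator]
\label{def:gen}
Let the $mn$ entries of $\bv{g}^1,\ldots,\bv{g}^m\in\R^n$ be i.i.d.\ with mean $0$ and variance $1$. The generalized estimator is $\bv{d}^m(\bv{A})=\frac{1}{m}\sum_{z=1}^m\bv{g}^z\odot\bv{A}\bv{g}^z$.
\end{definition}

As in \cite{DM23}, call $X$ \emph{sub-Gaussian with parameter $K$} if $\E[e^{X^2/K^2}]\leq 2$. We use one standard fact about such variables.

\begin{fact}[{\cite[Proposition 2.6.1]{Ver18}}]
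\label{fact:sum}
There is an absolute constant $C$ with the following property. If the entries of $\bv{g}\in\R^n$ are independent, mean $0$, and sub-Gaussian with parameter $K$, then for every unit vector $\bv{u}$, the variable $\bv{u}^T\bv{g}$ is sub-Gaussian with parameter $CK$.
\end{fact}

\begin{theorem}
\label{thm:subgauss}
Suppose that the entries in \cref{def:gen} are sub-Gaussian with parameter $K$. For every $m\geq1$ and $\delta\in(0,1]$, with probability at least $1-\delta$:
\begin{align*}
\|\bv{d}^m(\bv{A})-\diag(\bv{A})\|_2\leq 2CK^2\sqrt{\frac{\log(2/\delta)}{m}+\frac{\log^2(2/\delta)}{m^2}}\,\|\bv{A}\|_F .
\end{align*}
\end{theorem}

Theorem 7 of \cite{DM23} has $\log^4(2/\delta)$ in place of $\log^2(2/\delta)$, and it requires a symmetric distribution. Its authors suggested that this second term could be improved or removed. \Cref{thm:subgauss} improves it, and we show below that it cannot be removed.

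\begin{proof}
Let $\bv{x}=\bv{d}^m(\bv{A})-\diag(\bv{A})$, $B=CK^2$, and $L=\log(2/\delta)$. This time let $\sigma_i$ be the norm of the $i^\text{th}$ row of $\bv{A}$, so that $\sigma=\|\bv{A}\|_F$. A zero row gives $x_i=0$, and we again discard such entries.

Fix $i$, let $\bv{u}$ be the $i^\text{th}$ row of $\bv{A}$ divided by $\sigma_i$, and put $P=g_i\cdot\bv{u}^T\bv{g}$, where $\bv{g}=\bv{g}^1$. Then $\E[P]=A_{ii}/\sigma_i$, so $x_i/\sigma_i$ is the average of $m$ independent copies of $P-\E[P]$. By the AM-GM inequality,
\begin{align*}
\frac{|P|}{B}\leq\frac{1}{2}\left(\frac{g_i}{K}\right)^2+\frac{1}{2}\left(\frac{\bv{u}^T\bv{g}}{CK}\right)^2,
\end{align*}
so convexity of the exponential and \cref{fact:sum} give $\E[e^{|P|/B}]\leq2$. For $|s|\leq1/B$, it follows that
\begin{align*}
\E\left[e^{sP}\right]\leq1+s\,\E[P]+s^2B^2\sum_{k\geq2}\frac{\E[(|P|/B)^k]}{k!}\leq1+s\,\E[P]+s^2B^2\leq e^{s\,\E[P]+s^2B^2}.
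\end{align*}
Taking $s=\pm t/m$ and multiplying over the $m$ copies, we get $\E[\cosh(tx_i/\sigma_i)]\leq e^{t^2B^2/m}$ whenever $0<t\leq m/B$. By \cref{lem:convex}, the same bound holds for $\E[\cosh(t\|\bv{x}\|_2/\sigma)]$. Markov's inequality and \eqref{eq:cosh} then give
\begin{align*}
\Pr\left[\frac{\|\bv{x}\|_2}{\sigma}>\frac{tB^2}{m}+\frac{L}{t}\right]\leq 2e^{-L}=\delta .
\end{align*}
With $t=\min(\sqrt{mL},m)/B$, each of $tB^2/m$ and $L/t$ is at most $B\max(\sqrt{L/m},L/m)$, which proves the theorem.
\end{proof}

To see that the second term is necessary, take Gaussian entries and the $1\times1$ matrix $\bv{A}=[1]$. The error is at least $Z^2/m-1$, where $Z=g_1^1$ is a standard Gaussian. For all sufficiently small $\delta$, we have $\Pr[Z^2\geq L]=e^{-(1+o(1))L/2}>2e^{-L}=\delta$. Thus, once also $L\geq2m$, the error is at least $L/(2m)$ with probability greater than $\delta$. In this range, \cref{thm:subgauss} is tight up to a constant factor.

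\end{document}
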